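\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\title{Offline Dynamic Row Sampling:\\ Kadison--Singer Under Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If all leverage scores of a matrix are at most $\rho$, the Kadison--Singer theorem splits its rows into two halves, each of which, after rescaling, is a spectral approximation with error $\Oh(\sqrt\rho)$. We extend this theorem to a matrix that changes through row insertions and deletions. The sequence of updates is arbitrary but is given in advance.

We define the \emph{dynamic leverage score} of a row to be the total amount by which its leverage score ever rises. Without deletions this is the online leverage score of Cohen, Musco and Pachocki. If all dynamic scores are at most $\rho$, then one fixed split has error $\Oh(\sqrt\rho)$ at every time, relative to the matrix at that time. If we assume only that the ordinary scores stay below $\rho$, the same error is achievable by moving one row between the halves per deletion, amortized. These bounds are independent of the dimension, the condition number and the number of updates. The error is optimal up to a constant, and moves are necessary under the weaker assumption. We also show that every update sequence has one fixed weighted sample that approximates all of its snapshots to error $\epsilon$ and has size $\Oh(1/\epsilon^2)$ times the sum of the dynamic scores.

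These are existence theorems. At the cost of a factor $\Oh(\log^{3/2}(2/\rho))$ in the error, finding the splits reduces in polynomial time to one static signing problem.
\end{abstract}

\section{Introduction}

\subsection{Background}

A spectral approximation of an $n\times d$ matrix $A$ is a matrix $\tilde A$ with $\tilde A^\top\tilde A\approx A^\top A$ in the positive semidefinite order. There are three standard ways to build one from rows of $A$. Independent sampling by leverage scores reaches error $\epsilon$ with $\Oh(d\log d/\epsilon^2)$ rows \cite{SS11}. The barrier method of Batson, Spielman and Srivastava (BSS) needs only $\Oh(d/\epsilon^2)$ rows, but it chooses their weights itself \cite{BSS12}. The solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS15} removes the logarithm even when the weights are prescribed.

In Weaver's formulation \cite{Wea04}, the last result says that if all leverage scores are at most $\rho$, then some signs $\sigma_i\in\{\pm1\}$ satisfy
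\begin{equation}\label{eq:ks}
-\Oh(\sqrt\rho)\,A^\top A\preceq\sum_i\sigma_ia_ia_i^\top\preceq \Oh(\sqrt\rho)\,A^\top A .
\end{equation}
Both sign classes then approximate $A$, and repeated halving gives approximations of optimal size.

\subsection{Online and Dynamic Row Sampling}

Cohen, Musco and Pachocki \cite{CMP16} extended the first two methods to a growing matrix. The \emph{online leverage score} of a row is its score at the moment it arrives. Their \textsc{Online-BSS} algorithm keeps each row with probability $\Oh(1/\epsilon^2)$ times this score, and its output approximates every prefix of the input. Sampling by online scores is now known to tolerate adaptive inputs \cite{GKP26}. Graph sparsifiers with polylogarithmic overhead can also be maintained under deletions \cite{ADK16}, and changes in leverage scores have been used to bound their recourse \cite{APER26}.

We ask for the corresponding extension of the third method. The guarantee \eqref{eq:ks} concerns one matrix, and signings chosen separately for consecutive snapshots may be unrelated. Random signs never need to change, but a union bound over $T$ snapshots loses a factor $\sqrt{\log(dT)}$.

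The closest work is that of Akbas and Sra \cite{AS26}. They prove \eqref{eq:ks} by bounding the Fisher information of a tilted Gaussian and applying the signing theorem with which Guo, Fang and Lu \cite{GFL26} settled the Koml\'os conjecture. For the prefixes of a fixed order they obtain error $\Oh(\sqrt\rho+\rho\log n)$, measured against the final matrix. They also treat adaptive insertions and deletions, with additive error and with a logarithmic factor in the recourse. That result is online and so is not comparable with ours. For a single matrix, signs as in \eqref{eq:ks} can now be found in polynomial time \cite{EJ26,Kat26}.

\subsection{Our Results}

We prove \eqref{eq:ks} simultaneously for all snapshots of a known sequence of insertions and deletions, losing only a constant factor. Each snapshot is approximated relative to itself.

The difficulty with deletions is that a long-lived row can see its surroundings replaced many times, and its sign has to suit all of them. This can defeat every fixed signing, however small the leverage scores are (Theorem~\ref{thm:lower}). Our main observation is that each such replacement makes the row's own score fall and rise again. Bounding the total rise is enough for a fixed signing to exist (Theorem~\ref{thm:main}).

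A deletion raises the other scores by no more, in total, than the score of the deleted row. Hence few rows accumulate a large rise, and only those rows need new signs (Theorem~\ref{thm:recourse}). The same accounting extends the optimal row count of \cite{CMP16} to streams with deletions and to prescribed weights (Theorem~\ref{thm:sample}).

The proof has two parts. The first embeds all snapshots in one static family of vectors, whose squared lengths are bounded by the dynamic scores. The second shows that the random weights produced by a smoothed form of \textsc{Online-BSS} have a law that barely changes when one weight is shifted. The signing theorem of \cite{GFL26} turns this property into signs. The use of Fisher information to prove near invariance is taken from \cite{SV26,GFL26,AS26}. Our new ingredients are the embedding and the analysis of the sequential law.

The signs depend on the entire update sequence. None of these results is an online algorithm.

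\section{Overview}

Let $a_1,\dots,a_n\in\R^d$ be nonzero rows. A \emph{stream} is a sequence of sets $S_0,\dots,S_T\subseteq[n]$, each obtained from the previous one by inserting or deleting one row. The set $S_0$ is arbitrary. Row $i$ is present during one nonempty interval of times $[\beta_i,\omega_i]$, so a reinserted vector counts as a new row. Let $A_t$ be the matrix with rows $S_t$, fix $\lambda\ge0$, and set
\[
M_t:=A_t^\top A_t+\lambda I .
\]
We assume throughout that every $M_t$ is nonsingular. Matrix norms are operator norms.

The (ridge) leverage score of row $i$ at time $t$ is $\ell_i(t):=a_i^\top M_t^{-1}a_i$ if $i\in S_t$, and $0$ otherwise. We set $\ell_i(-1):=0$. The \emph{dynamic leverage score} is
\[
l_i:=\sum_{t=0}^T\max\{\ell_i(t)-\ell_i(t-1),\,0\}.
\]
Without deletions, $l_i=\ell_i(\beta_i)$ is the online score. Signs $\sigma$ are \emph{$\epsilon$-balanced at time $t$} if
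\[
-\epsilon M_t\preceq\sum_{i\in S_t}\sigma_ia_ia_i^\top\preceq\epsilon M_t .
\]
Each sign class, with weight $2$, then approximates $A_t^\top A_t$ with multiplicative error $\epsilon$ and additive error $\epsilon\lambda$. For $\lambda=0$ the error is purely multiplicative.

\begin{theorem}\label{thm:main}
If $l_i\le\rho$ for all $i$, then some $\sigma\in\{\pm1\}^n$ is $5100\sqrt\rho$-balanced at every time $t=0,\dots,T$.
\end{theorem}

The next theorem assumes only that each snapshot satisfies the hypothesis of \eqref{eq:ks}. A \emph{sign change} occurs when a row present at two consecutive times has different signs at those times.

\begin{theorem}\label{thm:recourse}
Suppose $\ell_i(t)\le\rho$ for all $i$ and $t$, and let $r\ge1$. There are signings $\sigma^{(t)}$ of the sets $S_t$ such that $\sigma^{(t)}$ is $\Oh(\sqrt{r\rho})$-balanced at time $t$, and the number of sign changes up to any time is at most $1/r$ times the number of deletions up to that time.
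\end{theorem}

For sampling we need no bound on the scores. Let $\tau_t$ be the score of the row updated at step $t$, measured just after its insertion or just before its deletion.

\begin{theorem}\label{thm:sample}
There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1)$, and let $p_i\in\{1,\frac12,\frac14,\dots\}$ satisfy $p_i\ge\min\{c\,l_i/\epsilon^2,1\}$. There are weights $w_i\in\{0,1/p_i\}$, at most $\sum_ip_i$ of them nonzero, such that for every $t$,
\[
(1-\epsilon)A_t^\top A_t-\epsilon\lambda I\preceq\sum_{i\in S_t}w_ia_ia_i^\top\preceq(1+\epsilon)A_t^\top A_t+\epsilon\lambda I .
\]
For the smallest admissible $p_i$, the number of nonzero weights is
$\Oh(\sum_il_i/\epsilon^2)=\Oh((d+\sum_t\tau_t)/\epsilon^2)$.
\end{theorem}

For insertions into an empty matrix with $\lambda>0$, the determinant argument of \cite{CMP16} gives $\sum_t\tau_t=\Oh(d\log(1+\norm{A_T}^2/\lambda))$. In that case Theorem~\ref{thm:sample} has the row count of \textsc{Online-BSS}.

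\begin{corollary}
Let a simple unweighted graph on a fixed vertex set undergo a given sequence of edge insertions and deletions. Each of the following can be maintained with at most one sign change per deletion, amortized.
\begin{enumerate}
\item If the graph stays connected and its edges always have effective resistance at most $\rho$: a partition of the edges into two subgraphs, each of which, with weight $2$, is a $(1\pm\Oh(\sqrt\rho))$ spectral sparsifier.
\item If the maximum degree stays at most $\Delta$: a signed adjacency matrix of norm $\Oh(\sqrt\Delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:recourse} with $r=1$. For part 1, use the rows $e_u-e_v$ in the space orthogonal to the all-ones vector, with $\lambda=0$. For part 2, use the rows $(e_u+e_v,\,e_u-e_v)$ with $\lambda=\Delta$. The scores are at most $4/\Delta$ and $M_t\preceq5\Delta I$, so the signed sum has norm $\Oh(\sqrt\Delta)$. The difference of its two diagonal blocks is twice the signed adjacency matrix.
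\end{proof}

All three theorems follow from the two statements below, proved in Sections~\ref{sec:scores} and~\ref{sec:signing}.

\begin{theorem}\label{thm:lift}
For every stream there are vectors $u_1,\dots,u_n$ in a finite-dimensional Euclidean space with $\sum_iu_iu_i^\top\preceq I$ and $\norm{u_i}^2\le2l_i$ that have the following property. For every time $t$ and every $y\in\R^d$ there is a vector $\hat y$ with
\[
\norm{\hat y}^2\le5\,y^\top M_ty\qquad\text{and}\qquad u_i^\top\hat y=a_i^\top y\quad\text{for all }i\in S_t .
\]
\end{theorem}

\begin{theorem}\label{thm:prefix}
Suppose $\sum_iu_iu_i^\top\preceq I$ and $\norm{u_i}^2\le\eta$ for all $i$. For any two orderings of $[n]$ there are signs such that $\norm{\sum_{i\in P}\sigma_iu_iu_i^\top}\le360\sqrt\eta$ whenever $P$ is a prefix of either ordering.
\end{theorem}

We will always order the rows by $\beta_i$ and by $\omega_i$. The set $S_t$ is the prefix $\{i:\beta_i\le t\}$ of the first ordering with its subset $\{i:\omega_i<t\}$, a prefix of the second, removed. Theorem~\ref{thm:lift} gives $\sum_{i\in S_t}x_i(a_i^\top y)^2=\sum_{i\in S_t}x_i(u_i^\top\hat y)^2$ for every $x\in\R^n$. Hence
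\begin{equation}\label{eq:transfer}
\max_P\Big\|\sum_{i\in P}x_iu_iu_i^\top\Big\|\le\alpha
\quad\Longrightarrow\quad
-10\alpha M_t\preceq\sum_{i\in S_t}x_ia_ia_i^\top\preceq10\alpha M_t\ \text{ for all }t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine \eqref{eq:transfer} with Theorem~\ref{thm:prefix} for $\eta=2\rho$, and note that $3600\sqrt2<5100$.
\end{proof}

\section{Analysis of Dynamic Leverage Scores}\label{sec:scores}

We first bound the rate at which dynamic scores accumulate.

\begin{lemma}\label{lem:sum}
An insertion raises no score except that of the new row. A deletion at step $t$ lowers no score of a remaining row, and raises these scores by at most $\tau_t$ in total. Consequently $\sum_il_i\le d+\sum_t\tau_t$.
\end{lemma}
\begin{proof}
The matrix $Q:=M_t^{-1}-M_{t-1}^{-1}$ is negative semidefinite at an insertion and positive semidefinite at a deletion. At a deletion,
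\[
\sum_{i\in S_t}a_i^\top Qa_i\le\tr(M_tQ)=\tr\big((M_{t-1}-M_t)M_{t-1}^{-1}\big)=\tau_t .
\]
Finally, $\sum_i\ell_i(0)\le d$.
\end{proof}

To prove Theorem~\ref{thm:lift} we carry the test vector $y$ forward and backward in time. Its energy $y^\top M y$ only decreases as it moves, and the lost energy pays for the rows that are absent at time $t$. A Gaussian Markov chain then represents all of these transports in one space, much as in the dilation of contractions \cite{Nag53}.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Consider step $s$, which updates a row $b$. Among the times $s-1$ and $s$, mark with $+$ the one at which $b$ is present and with $-$ the other, so that $M^+=M^-+bb^\top$. Put $\gamma:=b^\top(M^-)^{-1}b$ and $g_s:=(M^-)^{-1}b/\sqrt{1+\gamma}$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:g}
(M^-)^{-1}-(M^+)^{-1}=g_sg_s^\top .
\end{equation}

\emph{Transport.} Fix $t$ and $y$, and let $\mathcal E:=y^\top M_ty$. Set $y_t:=y$, and define $y_0,\dots,y_T$ by moving away from $t$ in both directions. Let $D_s$ be the decrease in energy as step $s$ is crossed.
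\begin{itemize}
\item When crossing from $+$ to $-$, set $y^-:=y^+$. Then $D_s=(b^\top y^+)^2$.
\item When crossing from $-$ to $+$, set $y^+:=(M^+)^{-1}M^-y^-$. Then $y^--y^+=(M^-)^{-1}b\,(b^\top y^+)$, and
\[
D_s=(y^--y^+)^\top M^-y^-=(b^\top y^+)(b^\top y^-)=(1+\gamma)(b^\top y^+)^2 .
\]
\end{itemize}
In both cases
\begin{equation}\label{eq:drop}
(b^\top y^+)^2\le D_s\qquad\text{and}\qquad y_s-y_{s-1}=c_sg_s\ \text{ for a scalar with }c_s^2\le D_s .
\end{equation}
Energies are nonnegative, so $\sum_{s\le t}D_s\le\mathcal E$ and $\sum_{s>t}D_s\le\mathcal E$.

Let $\pi(i)$ be the time in $[\beta_i,\omega_i]$ closest to $t$, and put $z_i:=a_i^\top y_{\pi(i)}$. For $i\in S_t$ we have $z_i=a_i^\top y$, and the squares of these entries sum to at most $\mathcal E$. For $i\notin S_t$, the entry $z_i$ is the quantity $b^\top y^+$ at a step that updates row $i$. Different rows give different steps, so \eqref{eq:drop} yields
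\begin{equation}\label{eq:z}
\norm z^2\le3\mathcal E .
\end{equation}
By telescoping, every row also satisfies
\begin{equation}\label{eq:tel}
z_i=a_i^\top y_{\beta_i}+\sum_{\beta_i<s\le\omega_i}(a_i^\top g_s)\,c_s\mathbf 1[s\le t].
\end{equation}

\emph{A common space.} We next write \eqref{eq:tel} as an inner product in which one factor does not depend on $t$ or $y$. Let $G_0,\dots,G_T$ be the Markov chain with $G_s\sim N(0,M_s^{-1})$ in which the pair at step $s$ has the law
\[
G^-=G^++\zeta g_s,\qquad \zeta\sim N(0,1)\text{ independent of }G^+ .
\]
By \eqref{eq:g} these pair laws have the stated marginals, so the chain exists. Gaussian regression gives
\[
\E[G^-\mid G^+]=G^+,\qquad \E[G^+\mid G^-]=(M^+)^{-1}M^-G^- .
\]
These are the two transport maps. A Markov chain is Markov in both directions of time, so $\E[G_s\mid G_t=y]=y_s$ for all $s$. This expression is linear in $y$, and $G_t$ has covariance $M_t^{-1}$. Therefore $\E[G_sG_t^\top]M_ty=y_s$.

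Let $\mathcal L$ be the span of the coordinates of $G_0,\dots,G_T$, with covariance as the inner product. In $\mathcal L\oplus\R^T$ define
\[
\phi_i:=\Big(a_i^\top G_{\beta_i},\ \big((a_i^\top g_s)\mathbf 1[\beta_i<s\le\omega_i]\big)_s\Big),
\qquad
h:=\Big(G_t^\top M_ty,\ \big(c_s\mathbf 1[s\le t]\big)_s\Big).
\]
Then $\langle\phi_i,h\rangle=z_i$ by \eqref{eq:tel}, and $\norm h^2\le2\mathcal E$ by \eqref{eq:drop}. By \eqref{eq:g},
\[
\norm{\phi_i}^2=\ell_i(\beta_i)+\sum_{\beta_i<s\le\omega_i}|\ell_i(s)-\ell_i(s-1)|\le2l_i ,
\]
because a score starts at zero and cannot fall by more than it has risen.

\emph{Normalization.} In an orthonormal basis let $N:=I+\sum_i\phi_i\phi_i^\top$, $u_i:=N^{-1/2}\phi_i$ and $\hat y:=N^{1/2}h$. Then $\sum_iu_iu_i^\top\preceq I$, $\norm{u_i}^2\le2l_i$ and $u_i^\top\hat y=z_i$. By \eqref{eq:z}, $\norm{\hat y}^2=\norm h^2+\norm z^2\le5\mathcal E$.
\end{proof}

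\section{Asymptotically Optimal Signing}\label{sec:signing}

We use the signing theorem of \cite{GFL26} in the form given by Karingula and Lovett. For a distribution $\mu$ and a vector $v$, let $\mathrm{TV}(\mu,v)$ be the total variation distance between $\mu$ and its translate by $v$.

\begin{lemma}[{\cite[Lemma 1.4]{KL26}}]\label{lem:kl}
Let $\mu$ be a finitely supported distribution on a Euclidean space, and suppose $\mathrm{TV}(\mu,6v_j)\le1/3$ for $j=1,\dots,n$. Then there are signs such that $\operatorname{mean}(\mu)+\sum_j\sigma_jv_j$ lies in the convex hull of the support of $\mu$.
\end{lemma}

In proving Theorem~\ref{thm:prefix} we may assume that $\eta\le1$ and that all $u_i$ are nonzero. Our distribution is the output of the algorithm in Figure~\ref{fig:smooth}. As in \textsc{Online-BSS}, each row moves two barriers outward, and it receives less noise when it is close to a barrier. The noise here has a density, and its scale depends smoothly on the past.

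\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$x=\textsc{Smooth-BSS}(u_1,\dots,u_n)$, where $\sum_iu_iu_i^\top\preceq I$ and $\norm{u_i}^2\le\eta\le1$.
\begin{enumerate}
\item Set $\theta:=\sqrt\eta$ and $X_0^+:=X_0^-:=\theta I$.
\item For $i=1,\dots,n$:
\begin{enumerate}
\item Let $q_i^\pm:=u_i^\top(X_{i-1}^\pm)^{-1}u_i$ and $s_i:=\sqrt{\theta/(3(\theta+q_i^++q_i^-))}$.
\item Draw an independent $\xi_i\in[-1,1]$ with density $\chi(\xi):=\frac{15}{16}(1-\xi^2)^2$.
\item Set $x_i:=s_i\xi_i$ and $X_i^\pm:=X_{i-1}^\pm+(\theta\pm x_i)u_iu_i^\top$.
\end{enumerate}
\item Return $x=(x_1,\dots,x_n)$.
\end{enumerate}
\end{minipage}}
\caption{A barrier process whose output has a density}\label{fig:smooth}
\end{figure}

The analysis in \cite{CMP16} shows that quadratic forms in the inverse barriers are supermartingales. We need this for their squares, together with a lower bound on the drift. Write $m_{ij}^\pm:=(u_i^\top(X_{i-1}^\pm)^{-1}u_j)^2$.

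\begin{lemma}\label{lem:barrier}
For all $\xi\in[-1,1]^n$ and all $k$, we have $X_k^\pm\succ0$ and $\norm{\sum_{i\le k}x_iu_iu_i^\top}\le2\theta$. For every $j$ and either choice of sign,
\[
\E q_j^\pm\le\theta\qquad\text{and}\qquad\sum_{i=1}^n\E\frac{(m_{ij}^\pm)^2}{(\theta+q_i^\pm)^2}\le1 .
\]
\end{lemma}
\begin{proof}
Fix a sign and condition on the first $i-1$ steps. Assume inductively that $X:=X_{i-1}^\pm\succ0$. Abbreviate $q:=q_i^\pm$, $m:=m_{ij}^\pm$ and $\alpha:=\theta\pm x_i$. Then
\[
1+\alpha q=(1+\theta q)(1+Y),\qquad Y:=\frac{\pm x_iq}{1+\theta q}.
\]
Since $x_i^2\le\theta/(3q)$, we have $3Y^2\le\theta q/(1+\theta q)<1$. Thus $1+\alpha q>0$, and so $X+\alpha u_iu_i^\top\succ0$. Positivity of both barriers and $\sum_iu_iu_i^\top\preceq I$ give the bound $2\theta$.

The variable $Y$ is symmetric, so
\[
\E(1+Y)^{-2}=\E\frac{1+Y^2}{(1-Y^2)^2}\le\E\frac1{1-3Y^2}\le1+\theta q .
\]
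It follows that $\E(1+\alpha q)^{-2}\le(1+\theta q)^{-1}$.

Let $F_k:=u_j^\top(X_k^\pm)^{-1}u_j$. Sherman--Morrison gives $F_i=F_{i-1}-\kappa m$ with $\kappa:=\alpha/(1+\alpha q)$, and Cauchy--Schwarz gives $m\le qF_{i-1}$. Hence
\[
F_i^2\le F_{i-1}^2-mF_{i-1}(2\kappa-\kappa^2q)
=F_{i-1}^2-mF_{i-1}\,\frac{1-(1+\alpha q)^{-2}}{q}.
\]
Taking the conditional expectation,
\[
F_{i-1}^2-\E F_i^2\ge\frac{\theta mF_{i-1}}{1+\theta q}\ge\frac{\theta m^2}{q(1+\theta q)}\ge\frac{\theta^2m^2}{(\theta+q)^2}.
\]
The last step uses $\theta q(1+\theta q)\le(\theta+q)^2$, which holds because $\theta\le1$. Now $F_0=\norm{u_j}^2/\theta\le\theta$, so summing over $i$ proves the second bound. The first follows from $q_j^\pm=F_{j-1}$ and $\E F_{j-1}^2\le\theta^2$.
\end{proof}

Shifting $x_j$ alters the scales of all later coordinates. The drift in Lemma~\ref{lem:barrier} bounds the total effect.

\begin{lemma}\label{lem:shift}
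The law $\mu$ of the output of \textsc{Smooth-BSS} is symmetric about the origin, and $\mathrm{TV}(\mu,he_j)\le5h$ for every $j$ and every $h>0$.
\end{lemma}
\begin{proof}
Regard $s_i$ as a function of $x_1,\dots,x_{i-1}$. Negating $x$ exchanges the two barriers and preserves every $s_i$, so $\mu$ is symmetric. Its density is $f(x)=\prod_i\chi(x_i/s_i)/s_i$ on the open set $\Omega:=\{x:|x_i|<s_i\text{ for all }i\}$, and $0$ elsewhere. By Lemma~\ref{lem:barrier} the barriers are positive definite on the compact closure of $\Omega$, so the $s_i$ are smooth and bounded away from zero there. Also $f$ vanishes on the boundary of $\Omega$. Thus $f$ is Lipschitz on $\R^n$, and
\[
\mathrm{TV}(\mu,he_j)\le\frac h2\int_\Omega|\partial_jf|\le\frac h2\big(\E(\partial_j\log f)^2\big)^{1/2}.
\]

Let $\psi:=\chi'/\chi$. Differentiating with the other coordinates of $x$ held fixed,
\begin{equation}\label{eq:score}
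\partial_j\log f=\frac{\psi(\xi_j)}{s_j}-\sum_{i>j}\big(1+\xi_i\psi(\xi_i)\big)\,\partial_j\log s_i .
\end{equation}
Using $(\chi')^2/\chi=15\xi^2$, we find that $\psi(\xi)$ and $1+\xi\psi(\xi)$ have mean zero and second moments $10$ and $5$. Their coefficients in \eqref{eq:score} depend only on earlier draws, so the terms of \eqref{eq:score} are orthogonal.

For $i>j$ we have $\partial_jq_i^\pm=\mp m_{ij}^\pm$, and therefore
\[
(\partial_j\log s_i)^2=\frac{(m_{ij}^+-m_{ij}^-)^2}{4(\theta+q_i^++q_i^-)^2}\le\frac14\sum_\pm\frac{(m_{ij}^\pm)^2}{(\theta+q_i^\pm)^2}.
\]
Lemma~\ref{lem:barrier} now gives $\sum_{i>j}\E(\partial_j\log s_i)^2\le1/2$ and $\E s_j^{-2}\le9$. Hence $\E(\partial_j\log f)^2\le10\cdot9+5/2<100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
Run \textsc{Smooth-BSS} independently in the two orderings, indexing both outputs by the row labels. Their joint law $\mu$ is supported on $K_1\times K_2$, where $K_o\subseteq\R^n$ is the closed convex set of all $x$ whose prefix sums $\sum_{i\in P}x_iu_iu_i^\top$ in ordering $o$ have norm at most $2\theta$. Put $h:=1/180$ and $v_j:=h(e_j,e_j)$. Lemma~\ref{lem:shift} gives $\mathrm{TV}(\mu,6v_j)\le60h=1/3$.

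For an integer $k\ge1$, round a sample from $\mu$ to the nearest point of the grid $(h/k)\mathbb Z^{2n}$. The resulting law has finite support and mean zero. Rounding commutes with translation by $6v_j$, so the bound $1/3$ persists. Lemma~\ref{lem:kl} gives signs with $h(\sigma,\sigma)$ within $\ell_\infty$ distance $h/k$ of $K_1\times K_2$. Some $\sigma$ occurs for infinitely many $k$, and it satisfies $h\sigma\in K_1\cap K_2$. Its prefix sums have norm at most $2\theta/h=360\sqrt\eta$.
\end{proof}

Theorem~\ref{thm:main} is now fully proved, and we turn to the other two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:recourse}]
We build a longer stream in which each row is represented by a succession of copies. The \emph{counter} of a copy is the total rise of its score since it first appeared, not including its initial score. After each original update, repeat the following \emph{round} as long as some present copy has counter at least $(r+1)\rho$. Let $B$ be the set of all such copies, insert a fresh copy of each member of $B$, and then delete the members of $B$. We say that these members are \emph{retired}.

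During a round that follows update $t$, the current matrix dominates $M_t$, so all scores lie in $[0,\rho]$. By Lemma~\ref{lem:sum}, insertions raise no counter, and each deletion adds at most $\rho$ to the counters in total. Suppose that at the end of a round there have been $D$ original deletions and $R$ retirements. Then
\[
R(r+1)\rho\le(D+R)\rho,
\]
so $R\le D/r$. In particular, the rounds terminate.

An original update raises any one counter by at most $\rho$. The same holds for a whole round, because scores fall during its insertions and rise monotonically during its deletions. A counter is therefore below $(r+2)\rho$ when its copy enters $B$, and it never exceeds $(r+3)\rho$. Every copy thus has dynamic score at most $(r+4)\rho\le5r\rho$.

Apply Theorem~\ref{thm:main} to the longer stream. Let $\sigma^{(t)}_i$ be the sign of the copy of row $i$ that is present when the rounds following update $t$ have ended. The matrix at that moment is $M_t$, and each sign change requires a retirement.
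\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take the vectors $u_i$ of Theorem~\ref{thm:lift} and set $c:=20000^2$. Start from $w_i=1$ and perform rounds $k=k_0,k_0-1,\dots,1$, where $2^{-k_0}=\min_ip_i$. We maintain that before round $k$ every nonzero weight equals $\max\{1,2^{-k}/p_i\}$, and that $\sum_iw_iu_iu_i^\top\preceq2I$.

Call row $i$ active in round $k$ if $w_i>0$ and $p_i\le2^{-k}$. An active row has $p_i\ge c\,l_i/\epsilon^2$, so the vector $\sqrt{w_i/2}\,u_i$ has squared norm at most $2^{-k}\epsilon^2/c$. Apply Theorem~\ref{thm:prefix} to these vectors, and replace each active weight by $(1+\sigma_i)w_i$. By using $-\sigma$ if necessary, we ensure that $\sum_ip_iw_i$ does not increase.

In round $k$, each prefix sum $\sum_{i\in P}w_iu_iu_i^\top$ changes by at most $720\cdot2^{-k/2}\epsilon/\sqrt c$ in norm. These bounds sum to less than $\epsilon/10$. This preserves the bound $2I$, and \eqref{eq:transfer} with $x_i=w_i-1$ gives the approximation. At the end $w_i\in\{0,1/p_i\}$, so the number of nonzero weights is $\sum_ip_iw_i\le\sum_ip_i$. The smallest admissible $p_i$ is at most $2c\,l_i/\epsilon^2$, and Lemma~\ref{lem:sum} gives the last claim.
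\end{proof}

\section{Computing the Signs}

Only Lemma~\ref{lem:kl} is inefficient. The longer stream in the proof of Theorem~\ref{thm:recourse} has at most $3T$ steps, and the inner products that define the vectors $u_i$ are given by explicit matrix products. We now replace that lemma by one static problem. A \emph{static $K$-signer} takes vectors with $\sum_iv_iv_i^\top\preceq I$ and $\norm{v_i}^2\le\eta$, and returns signs with $\norm{\sum_i\sigma_iv_iv_i^\top}\le K\sqrt\eta$. For algorithms for static rank-one signing, see \cite{EJ26,Kat26}.

\begin{theorem}\label{thm:reduction}
Let $K\ge1$ and $\rho\le1$. Signs as in Theorems~\ref{thm:main} and~\ref{thm:recourse}, with the error multiplied by $\Oh(K\log^{3/2}(2/\rho))$, can be computed from the stream using polynomially many exact linear algebra operations and one call to a static $K$-signer.
\end{theorem}

For a matrix $V$ with $n$ rows and signs $\sigma$, let $\Sigma:=\operatorname{diag}(\sigma)$, and let $\Pi_k$ be the projection onto the first $k$ coordinates. Write $\operatorname{pre}(V):=\max_k\norm{V^\top\Pi_k\Sigma V}$. The next construction, which resembles Frequent Directions \cite{Lib13}, halves $\norm V^2$ without changing the lengths of the rows.

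\begin{lemma}\label{lem:split}
Suppose $\norm V^2\le\nu$ and each row of $V$ has squared norm at most $\nu/4$. One can compute a matrix $V'$, with the same row norms and at most $n$ more columns, such that $\norm{V'}^2\le\nu/2$ and, for all signs,
\[
\operatorname{pre}(V)\le13\norm{V'^\top\Sigma V'}+\operatorname{pre}(V').
\]
\end{lemma}
\begin{proof}
Start with $R=0$, of the same shape as $V$. At step $k$, copy row $k$ of $V$ into $R$. If now $\norm R^2\ge\nu/4$, take a top right singular unit vector $z$, output the column $f:=Rz$, and replace $R$ by $R(I-zz^\top)$. Call the resulting matrix $R_k$. By eigenvalue interlacing and induction, $\norm{R_k}^2<\nu/4$, and every output satisfies $\nu/4\le\norm f^2\le\nu/2$.

After $f$ is output we have $f^\top R=0$. This persists, because later steps only multiply $R$ on the right or fill rows outside the support of $f$. So the outputs are orthogonal to one another and to the columns of $R_n$. Collect them as the columns of $F$, collect the corresponding $z^\top$ as the rows of $Z$, and set $V':=[F,\ R_n]$. Then $\norm{V'}^2\le\nu/2$.

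Each output acts on a row $v$ by the isometry $v\mapsto(v^\top z,(I-zz^\top)v)$, so row norms are preserved. Inverting the isometries applied after step $k$ shows that $R_k=\Pi_kV'J_k$ for some $J_k$ with $\norm{J_k}\le1$.

We have $V=FZ+R_n$. Hence $Z=(F^\top F)^{-1}F^\top V$ has norm at most $2$, and $V=V'L$ with $\norm L\le\sqrt5$. Let $W_k$ be the sum of the matrices $fz^\top$ from the first $k$ steps. It is supported on the first $k$ rows and equals $V'L_k$ with $\norm{L_k}\le2$. Since $\Pi_kV=W_k+R_k$,
\[
V^\top\Pi_k\Sigma V=W_k^\top\Sigma V+V^\top\Sigma W_k-W_k^\top\Sigma W_k+R_k^\top\Sigma R_k .
\]
The first three terms have total norm at most $(4\sqrt5+4)\norm{V'^\top\Sigma V'}$, and the last has norm at most $\operatorname{pre}(V')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
It suffices to obtain Theorem~\ref{thm:prefix}, for $\eta\le1$, with error $\Oh(K\sqrt\eta\log^{3/2}(2/\eta))$. For each ordering, start from the matrix with rows $u_i$ and apply Lemma~\ref{lem:split} repeatedly. This gives $V^{(1)},\dots,V^{(m)}$ with $\norm{V^{(j)}}^2\le2^{-j}$, where $m\ge0$ is the first index with $2^{-m}<4\eta$. At level $m$, all prefix sums have norm at most $4\eta$ for every signing. In particular we are done if $m=0$.

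Otherwise place the $2m$ matrices side by side, matching rows by their labels, and divide by $\sqrt2$. The result has norm at most $1$ and squared row norms at most $m\eta$. One call to the signer gives $\norm{V^{(j)\top}\Sigma V^{(j)}}\le2K\sqrt{m\eta}$ for all $j$ in both orderings. By Lemma~\ref{lem:split}, the original prefix sums have norm at most $26Km^{3/2}\sqrt\eta+4\eta$.
\end{proof}

\section{Lower Bounds}

The error $\Omega(\sqrt\rho)$ is unavoidable even for one snapshot. Take the rows $e_u-e_v$ of the complete graph on $m+1$ vertices, with $\lambda=m$. The scores are at most $2/m$ and $M_0\preceq(2m+1)I$. Each row of any signed sum has $m$ off-diagonal entries of magnitude $1$, so the sum has norm at least $\sqrt m$.

We next show that dynamic scores cannot be replaced by maximum scores in Theorem~\ref{thm:main}, and that Theorem~\ref{thm:recourse} needs sign changes.

\begin{theorem}\label{thm:lower}
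For every $\rho>0$ there is a stream, with a suitable $\lambda>0$, in which $\ell_i(t)\le\rho$ for all $i$ and $t$, but no fixed signing is $\epsilon$-balanced at all times for any $\epsilon<1/2$. There are also arbitrarily long such streams on which error below $1/2$ requires $c_\rho T$ sign changes, where $c_\rho>0$ depends only on $\rho$.
\end{theorem}
\begin{proof}
Consider the game in which a builder inserts edges and an opponent signs each edge at once. The following strategy is familiar from online Ramsey theory \cite{BGK11}. For $j,k\ge0$, the builder can force, in boundedly many moves on fresh vertices, either a vertex with exactly $j$ edges, all positive, or a vertex with exactly $k$ edges, all negative.

If $j=0$ or $k=0$, an isolated vertex suffices. Otherwise the builder plays the strategies for $(j-1,k)$ and $(j,k-1)$ on disjoint vertex sets. If neither already achieves the goal, there is a vertex $u$ with exactly $j-1$ edges, all positive, and a vertex $v$ with exactly $k-1$ edges, all negative. The edge $uv$ then achieves the goal whatever its sign.

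Fix $j=k=m\ge2/\rho$. The strategy is a finite binary tree whose internal nodes are edge insertions and whose branches are the two possible replies. Traverse this tree depth first. On entering an internal node, insert its edge as a new row $e_u-e_v$, and on leaving the node, delete that row. With $\lambda=m$, all scores are at most $2/m\le\rho$.

A fixed signing selects a path from the root to a leaf. When the traversal reaches that leaf, the rows present are exactly those on the path. Some vertex $u$ then has exactly $m$ edges, all of one sign. The signed quadratic form at $e_u$ has magnitude $m$, while $e_u^\top M_te_u=2m$.

The traversal ends with no rows present, so it can be repeated. Every repetition forces at least one sign change.
\end{proof}

The game itself uses only insertions. It therefore also shows that no deterministic online rule can produce the signs of Theorem~\ref{thm:main}.

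\section{Future Work}

The main question we leave open is whether Theorem~\ref{thm:recourse} has an online version with a constant number of sign changes per update. Our proof selects online which rows may change sign, but it uses the future to choose the signs. We also do not know the best tradeoff between the error and the rate of sign changes, or whether the logarithmic factor in Theorem~\ref{thm:reduction} can be removed.

\begin{thebibliography}{APER26}

\bibitem[ADK+16]{ADK16} I.~Abraham, D.~Durfee, I.~Koutis, S.~Krinninger and R.~Peng. On fully dynamic graph sparsifiers. arXiv:1604.02094, 2016.

\bibitem[APER26]{APER26} Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.

\bibitem[AS26]{AS26} E.~Akbas and S.~Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

\bibitem[BGK+11]{BGK11} J.~Butterfield, T.~Grauman, W.~Kinnersley, K.~Milans, C.~Stocker and D.~West. On-line Ramsey theory for bounded degree graphs. \emph{Electron. J. Combin.} 18, 2011.

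\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem[CMP16]{CMP16} M.~B.~Cohen, C.~Musco and J.~Pachocki. Online row sampling. arXiv:1604.05448, 2016.

\bibitem[EJ26]{EJ26} E.~Ezeunala and H.~Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem[GFL26]{GFL26} S.~Guo, E.~X.~Fang and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[GKP+26]{GKP26} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

\bibitem[Kat26]{Kat26} T.~Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture. arXiv:2609.18913, 2026.

\bibitem[KL26]{KL26} S.~R.~Karingula and S.~Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.

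\bibitem[Lib13]{Lib13} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem[MSS15]{MSS15} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.

\bibitem[Nag53]{Nag53} B.~Sz.-Nagy. Sur les contractions de l'espace de Hilbert. \emph{Acta Sci. Math. (Szeged)} 15, 1953.

\bibitem[SS11]{SS11} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.

\bibitem[SV26]{SV26} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

\bibitem[Wea04]{Wea04} N.~Weaver. The Kadison--Singer problem in discrepancy theory. \emph{Discrete Math.} 278, 2004.

\end{thebibliography}
\end{document}
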